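# Augmented Newton Method with a Fixed Penalty: Sharp Sublinear Rate and Doubly Exponential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear rate known for Morshed's *Augmented Newton* method depends on the smallest nonzero eigenvalue of the Hessian. We determine what can be guaranteed without this eigenvalue. We assume that the objective is relatively smooth and relatively convex on the whole space with fixed constants $0<\mu<1<L$, that the penalty is fixed, and that the method starts from rest. Errors are measured relative to the initial gap and the squared initial distance. In each dimension $n$, the worst-case error from iteration $k$ onwards has exact order $k^{-1/2^{n-1}}$, so every additional variable halves the exponent. Reaching a fixed, sufficiently small accuracy even once takes $2^{2^{\Theta(n)}}$ iterations in the worst case. In Hilbert space the error can stay bounded away from zero forever. The Hessians of our examples are constant up to an arbitrarily small relative error. Under the same assumptions, the *Penalty Newton* method has a dimension-free $O(1/k)$ rate, and a geometrically growing penalty gives the augmented method a dimension-free linear rate.

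**Key words.** Newton Method, Augmented Newton Method, Heavy Ball Momentum, Lower Bounds, Energy Cascade.

**AMS subject classifications.** 49M15, 65K05, 68Q25, 90C25.

## 1. Introduction

We study the worst-case behavior of a Newton method with momentum for the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is convex and twice differentiable, with Hessian $\mathbf H(x)$, a minimizer $x^*$ and optimal value $f^*$. We first review the origins of the method and the closest results.

**Historical developments.** Levenberg [12] regularized the Newton system by adding a multiple of the identity, and Polyak [14] introduced heavy ball momentum. Alvarez *et al.* [1] combined inertia with Newton's method in the system
$$\ddot x+\alpha\dot x+\beta\,\mathbf H(x)\dot x+\nabla f(x)=0.$$
The standard minimization results for general convex functions use positive viscous friction $\alpha$, either constant [1] or of order $1/t$ [2].

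**Modern developments.** Karimireddy *et al.* [10] proved a global linear rate for the damped Newton method when the Hessian is stable. Gower *et al.* [9] worked with the weaker conditions of relative smoothness and relative convexity. Under these conditions Morshed [13] analyzed the *Penalty Newton Method* (PNM) and the *Augmented Newton Method* (ANM). The latter is a discretization of the system above with $\alpha=0$. Castera *et al.* [5] allow $\alpha=0$ in continuous time, for functions that are strongly convex on bounded sets. For Lipschitz Hessians, Doikov [7] obtains an $O(1/k^3)$ rate with a different momentum scheme whose regularization tends to zero.

On the negative side, the first-order heavy ball method can cycle and can fail to accelerate [8, 11]. Those examples do not apply to ANM, which has a Lyapunov function and converges linearly on each of our finite-dimensional instances. Other pathologies of smooth convex functions appear in [3], and differences between finite and infinite dimension in [15]. We know of no earlier lower bound for ANM.

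### 1.1. Augmented Newton Method

Given $G\succ0$, a penalty $\rho>0$ and the relative smoothness constant $L$, the methods of [13] are
$$\text{PNM:}\quad x_{k+1}=x_k-\tfrac1L\big(\tfrac1\rho G+\mathbf H(x_k)\big)^{-1}\nabla f(x_k),$$
$$\text{ANM:}\quad x_{k+1}=x_k-\big(\tfrac1\rho G+\mathbf H(x_k)\big)^{-1}\Big[\tfrac1L\nabla f(x_k)-\tfrac1\rho G(x_k-x_{k-1})\Big].$$
The motivation given for ANM is that its penalty need not tend to infinity. For fixed $\rho$, and under range conditions that hold when $\mathbf H\succ0$, [13, Theorem 4.6] shows that
$$\mathcal V_k=f(x_k)-f^*+\frac L{2\rho}\|x_k-x_{k-1}\|_G^2$$
contracts by the factor $1-\xi\mu/L$. Here $\mu$ is the relative convexity constant, $\xi=\rho\lambda/(1+\rho\lambda)$, and $\lambda$ is a lower bound on the nonzero eigenvalues of $G^{-1/2}\mathbf H(x)G^{-1/2}$.

Thus $\xi$ plays the part of a strong convexity constant, and the bound degenerates as $\lambda\to0$. For the gradient and proximal point methods, an $O(1/k)$ bound in terms of the initial distance survives this limit. We ask what survives for ANM.

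### 1.2. Contributions

We assume relative smoothness and relative convexity on the whole space (Assumption 1), and we start ANM *from rest*, meaning $x_1=x_0$. Put
$$\kappa=\frac L\mu,\qquad D=\max\Big\{f(x_0)-f^*,\ \frac L{2\rho}\|x_0-x^*\|_G^2\Big\}.$$
The lower bounds hold for all $0<\mu<1<L$ and every fixed $\rho$. The hard function depends on these parameters and on $G$.

- **Sharp sublinear rate.** In dimension $n$, ANM with a fixed penalty satisfies $\mathcal V_k\le 85^2\kappa^6Dk^{-1/2^{n-1}}$ (Theorem 4.2). For every $n$ this order in $k$ is optimal, both for $\mathcal V_k$ and for $\sup_{l\ge k}f(x_l)-f^*$ (Theorem 4.3).
- **Doubly exponential complexity.** For $n\ge3$, all of the first $2^{1.02^n}$ iterates can have error at least $c_2D$, where $c_2>0$ does not depend on $n$ (Theorem 4.4).
- **Failure in Hilbert space.** On $\ell^2$ with $G=I$, every iterate can have error at least $c_2D$, although the minimizer is unique and the gradient is Lipschitz (Theorem 4.4).
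- **Role of the penalty.** PNM with a fixed penalty has error at most $(1+\kappa)D/k$. ANM with a geometrically growing penalty has a linear rate independent of $n$ and $\xi$ (Theorem 4.6). For dimension-free guarantees in terms of $D$, it is therefore the augmented method that cannot keep its penalty fixed.

## 2. Notations, Assumptions and Preliminary Results

### 2.1. Notations & Definitions

We write $\|w\|_B^2=\langle Bw,w\rangle$, $\Delta x_k=x_k-x_{k-1}$ and $\Delta^2x_k=x_{k+1}-2x_k+x_{k-1}$. The substitution $x\mapsto(G/\rho)^{1/2}(x-x^*)$ preserves both methods, Assumption 1, $\mathcal V_k$ and $D$. In all proofs we therefore take
$$G=I,\qquad\rho=1,\qquad x^*=0,\qquad f^*=0.$$
Set $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $\mathbf H_k=\mathbf H(x_k)$, $\mathbf K_k=(I+\mathbf H_k)^{-1}$ and $v_k=\Delta x_k$. Then ANM reads
$$(I+\mathbf H_k)v_{k+1}=v_k-g_k/L,\qquad k\ge1.\tag{2.1}$$

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[2,\infty)$. Since $\sigma\ge0$ and $\sigma''$ is bounded, Taylor's formula gives $\sigma'=O(\sqrt\sigma)$.

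### 2.2. Assumptions

**Assumption 1.** There are constants $0<\mu\le L$ such that, for all $x$ and $y$,
$$\frac\mu2\|x-y\|^2_{\mathbf H(y)}\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2_{\mathbf H(y)}.\tag{2.2}$$

In [13] these inequalities are imposed only on a level set. Our upper bounds use the global version. Our finite-dimensional examples satisfy the global version and have $\mathbf H\succ0$, so they meet every assumption of [13].

### 2.3. Preliminary Results

Assumption 1 is in force throughout this subsection.

**Lemma 2.1.** *For all $x,y,w$ we have $\mathbf H(x)\preceq\kappa\mathbf H(y)$ and $|\langle\nabla f(x),w\rangle|\le\sqrt{2Lf(x)}\,\|w\|_{\mathbf H(x)}$.*

*Proof.* Bound $f(x+tw)$ from below by (2.2) at $x$ and from above by (2.2) at $y$. Dividing by $t^2$ and letting $t\to\infty$ gives the first claim. The second follows because $0\le f(x)+t\langle\nabla f(x),w\rangle+\frac L2t^2\|w\|^2_{\mathbf H(x)}$ for all $t$. ∎

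The next inequality comes from the proof of [13, Theorem 4.6].

**Lemma 2.2.** *For any $x_0,x_1$, the iterates of ANM satisfy*
$$\mathcal V_{k+1}\le\mathcal V_k-\frac1{2L}\|g_k\|^2_{\mathbf K_k}-\frac L2\|v_k\|^2_{I-\mathbf K_k}\le\mathcal V_k.$$

*Proof.* By (2.2), $\mathcal V_{k+1}\le f_k+\langle g_k,v_{k+1}\rangle+\frac L2\|v_{k+1}\|^2_{I+\mathbf H_k}$. By (2.1), the right-hand side equals $f_k-\frac1{2L}\|g_k\|^2_{\mathbf K_k}+\frac L2\|v_k\|^2_{\mathbf K_k}$. ∎

We call $\mathcal V_k$ the *energy*. The part of it that lies in well-curved directions is dissipated at a definite rate.

**Lemma 2.3.** *Let $P$ be an orthogonal projection, and suppose that $\mathbf H_k\succeq\lambda(I-P)$ with $\lambda>0$. Then*
$$\mathcal V_{k+1}\le\mathcal V_k-\frac{\lambda}{\kappa(1+\lambda)}\Big[\mathcal V_k-f(Px_k)-\frac L2\|Pv_k\|^2\Big].$$

*Proof.* Put $t=\lambda/(1+\lambda)$ and $w=(I-P)x_k$. We have $\mathbf K_k\preceq(I+\lambda(I-P))^{-1}=I-t(I-P)$, so
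$$\|v_k\|^2_{I-\mathbf K_k}\ge t\big(\|v_k\|^2-\|Pv_k\|^2\big).$$
Moreover $\|w\|^2_{\mathbf H_k}\ge t\|w\|^2_{I+\mathbf H_k}$, so (2.2) gives
$$f_k-f(Px_k)\le\langle g_k,w\rangle-\frac{\mu t}2\|w\|^2_{I+\mathbf H_k}\le\frac1{2\mu t}\|g_k\|^2_{\mathbf K_k}.$$
Insert both bounds in Lemma 2.2 and use $\kappa\ge1$. ∎

## 3. Energy Cascade Constructions

In this section we build functions on which the energy moves to flatter and flatter directions before it can be dissipated. Chaining transfers of energy between scales is an idea from dispersive and fluid equations [6, 16], where the energy moves towards high frequencies. Here it moves towards low frequencies.

Fix $0<\mu<1<L$ and any $\varepsilon$ with
$$0<\varepsilon\le\frac12,\qquad\frac{1+\varepsilon}{1-\varepsilon}\le\min\Big\{L,\frac1\mu\Big\}.\tag{3.1}$$
All constants, including those in $O(\cdot)$, depend only on $L,\mu,\varepsilon$.

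Call a $C^2$ function $F$ *admissible* if $F(0)=0$, $\nabla F(0)=0$ and $\|\nabla^2F-I\|\le\varepsilon$ everywhere. In particular $F(q)\ge\|q\|^2/4$. Let $M$ be a diagonal matrix whose entries, the *masses*, are positive and bounded away from zero. Put
$$A=LM^{-1},\qquad f(x)=F(A^{1/2}x).$$
Then
$$(1-\varepsilon)A\preceq\mathbf H(x)\preceq(1+\varepsilon)A\quad\text{for all }x,\tag{3.2}$$
so Assumption 1 holds by Taylor's formula and (3.1). In the variables $q_k=A^{1/2}x_k$, the update (2.1) becomes
$$M\Delta^2q_k+L\nabla^2F(q_k)\Delta q_{k+1}+\nabla F(q_k)=0,\tag{3.3}$$
and
$$\mathcal V_k=F(q_k)+\tfrac12\|\Delta q_k\|_M^2,\qquad D=\max\{F(q_0),\tfrac12\|q_0\|_M^2\}.$$
The same holds on $\ell^2$ when each $q_k$ is finitely supported.

### 3.1. Transfer by an Impulse

An uncoupled coordinate of large mass $m$ has period of order $\sqrt m$ and keeps its energy for a time of order $m$. This is long enough to set in motion a coordinate whose mass has order $m^2$.

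Let $\chi(y)=\sigma(|y|)$. Fix $\eta_0\in(0,1)$ such that the Hessian of $\eta_0\chi(y)\sin z$ has norm at most $\varepsilon/2$ everywhere.

**Lemma 3.1.** *There are constants $\nu,\delta,\gamma\in(0,1)$ and $m_*\ge1$ with the following property. Let $m\ge m_*$ and $m'=m^2/\delta^2$. Let $q_k=(y_k,z_k)$ solve (3.3) for*
$$F(y,z)=\tfrac12(y^2+z^2)-\eta\chi(y)\sin z,\qquad M=\operatorname{diag}(m,m'),$$
*with $z_0=z_1=0$ and $y_1^2+m(\Delta y_1)^2=100$.*

*(a) If $\eta=0$, then $|y_l|\ge1$ for some $l\ge\nu m$.*

*(b) If $\eta=\eta_0$, then there are an index $T$ and a number $a\ge\gamma$ such that*
$$y_T^2+m(\Delta y_T)^2<1,\qquad z_T^2+m'(\Delta z_T)^2=100a^2,\qquad|z_k|<a\quad(k\le T).$$

*Proof.* The implied constants below do not depend on $\delta$ or $m$. We take $\delta$ small enough and $m_*$ large enough for the finitely many requirements that arise. Put $T=1+\lceil21\kappa m\rceil$.

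*Step 1: the heavy coordinate moves little.* Since $\mathcal V_k\le\mathcal V_1=50$, we have $\|q_k\|^2\le200$ and $\|\Delta q_k\|\le10/\sqrt m$ for $k\ge1$. Hence (3.3) gives
$$m\Delta^2y_k=-y_k+\eta\chi'(y_k)\sin z_k+O(m^{-1/2}),\tag{3.4}$$
$$m'\Delta^2z_k=-z_k+\eta\chi(y_k)\cos z_k+O(m^{-1/2}).\tag{3.5}$$
Both right-hand sides are $O(1)$. Summing (3.5) gives $\Delta z_k=O(\delta^2/m)$ for $k\le T$, and therefore
$$z_k=O(\delta^2),\qquad m'(\Delta z_k)^2=O(\delta^2)\qquad(k\le T).\tag{3.6}$$

*Step 2: the light coordinate is small at time $T$.* Apply Lemma 2.3 with $\lambda=1/(2m)$ and with $P$ the projection on the second coordinate. By (3.6),
$$f(Px_k)+\tfrac L2\|Pv_k\|^2=\tfrac12\big(z_k^2+m'(\Delta z_k)^2\big)\le\tfrac1{10}\qquad(k\le T).$$
The contraction coefficient is $1/(\kappa(2m+1))\ge1/(3\kappa m)$. Hence $\mathcal V_T\le\frac1{10}+50e^{-7}<\frac14$, and $y_T^2+m(\Delta y_T)^2\le4\mathcal V_T<1$.

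*Step 3: before that, it is often large.* Take the inner product of (3.3) with $\Delta q_{k+1}$ and use the convexity of $F$. This gives
$$\mathcal V_k-\mathcal V_{k+1}\le\tfrac12\|\Delta^2q_k\|_M^2+L\|\Delta q_{k+1}\|^2_{\nabla^2F(q_k)}=O(1/m).$$
So there is $\nu\in(0,1/7)$, independent of $\delta$ and $m$, such that $\mathcal V_k\ge41$ for $1\le k\le T':=\lceil7\nu m\rceil$. Note that $T'<T$. For these $k$, (3.6) gives
$$y_k^2+m(\Delta y_k)^2=2\mathcal V_k+O(\delta^2)\ge80.$$
Multiply (3.4) by $y_k$ and sum by parts:
$$\sum_{k=1}^{T'}\big(y_k^2-m(\Delta y_k)^2\big)=m\big(y_0\Delta y_1-y_{T'}\Delta y_{T'+1}\big)+O(\delta^2m+\sqrt m)=O(\delta^2m+\sqrt m).$$
The last two displays imply $\sum_{k=1}^{T'}y_k^2\ge39T'$. Since $y_k^2\le4+200\chi(y_k)$, we obtain
$$\sum_{k=1}^{T'}\chi(y_k)\ge T'/7\ge\nu m.\tag{3.7}$$
In particular, at least $\nu m$ indices $k\ge1$ have $|y_k|>1$. This proves (a).

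*Step 4: the impulse.* Let $\eta=\eta_0$. Summing (3.5) over $1\le k<T$ and using (3.6) and (3.7), we get
$$m'\Delta z_T\ge\tfrac12\eta_0\nu m-O(\delta^2m+\sqrt m)\ge\tfrac14\eta_0\nu m.$$
Define $a>0$ by the equality in (b). Then $a\ge\sqrt{m'}\,\Delta z_T/10\ge\gamma:=\eta_0\nu\delta/40$. For small $\delta$, (3.6) gives $|z_k|<\gamma$ for all $k\le T$. ∎

### 3.2. Transfer by a Resonance

Lemma 3.1 passes on only a fixed fraction of the energy. A bound that is uniform in $n$ requires transfers with summable losses. We prescribe the iterates first and fit the function afterwards, as in [3, 4]. The next lemma shows that an approximate fit is enough.

For a function $W$ and a sequence $q_k$, define the *residual*
$$\mathcal R_k=M\Delta^2q_k+L\Delta q_{k+1}+q_k+\nabla W(q_k).$$

**Lemma 3.2.** *There is a constant $\tau>0$ with the following property. Let $W\in C^2(\ell^2)$ satisfy $W(0)=0$, $\nabla W(0)=0$ and $\|\nabla^2W\|\le\tau$. Let $q_0,q_1,\dots$ be finitely supported. Suppose that $q_1,q_2,\dots$ are distinct and nonzero, have no accumulation point, and satisfy $\|\mathcal R_k\|\le\tau\|\Delta q_{k+1}\|$ for $k\ge1$. Then the sequence solves (3.3) for an admissible $F$ such that $F-W$ is $C^\infty$.*

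*Proof.* A suitable multiple $E_k$ of a reflection, or of the identity, is symmetric and satisfies $LE_k\Delta q_{k+1}=-\mathcal R_k$ and $\|E_k\|\le\tau$. Put $B_k=E_k-\nabla^2W(q_k)$. Choose positive $s_k\to0$ such that the closed balls of radius $2s_k$ about the points $q_k$, $k\ge1$, are disjoint and avoid $0$. Define
$$F(q)=\tfrac12\|q\|^2+W(q)+\tfrac12\sum_{k\ge1}\Big(1-\sigma\big(\|q-q_k\|/s_k\big)\Big)\langle B_k(q-q_k),q-q_k\rangle.$$
The sum is locally finite, and its terms have disjoint supports. By scaling, the Hessian of the $k$th term is $O(\|B_k\|)=O(\tau)$, independently of $s_k$. So $F$ is admissible when $\tau$ is small. Finally, $\nabla F(q_k)=q_k+\nabla W(q_k)$ and $\nabla^2F(q_k)=I+E_k$, which gives (3.3). ∎

We now regard $\ell^2(\mathbb C)$ as a real Hilbert space, and write $\mathbb C^J$ for the span of its first $J$ complex coordinates. Each coordinate will rotate, and coordinate $j$ will make exactly $N_j$ turns for each turn of coordinate $j+1$. A weak coupling that depends on their relative phase can then transfer almost all of the energy.

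**Lemma 3.3.** *Let $\tau$ be as in Lemma 3.2. There are masses $M\succeq I$, a $C^2$ function $W$ on $\ell^2(\mathbb C)$ and finitely supported points $p_0,p_1,\dots$ such that:*

1. *$W(0)=0$, $\nabla W(0)=0$, $\|\nabla^2W\|\le\tau$, and $W$ is $C^\infty$ on every $\mathbb C^J$;*
2. *the residual of the sequence $p_k$ has norm at most $\tau\|\Delta p_{k+1}\|$ for $k\ge1$;*
3. *$\|p_k\|\ge1/2$ for all $k$, and each coordinate of $p_k$ tends to $0$;*
4. *$p_k\in\mathbb C^J$ whenever $J\ge1$ and $k\le4^{(18/17)^{J-1}}$.*

*Proof.* We take $\omega_1\in(0,1/4]$ sufficiently small. The implied constants do not depend on $\omega_1$ or $j$.

*Step 1: scales.* Put $r_1=1$, $T_0=0$, and for $j\ge1$ define
$$N_j=\lfloor\omega_j^{-1/16}\rfloor,\qquad\omega_{j+1}=\frac{\omega_j}{N_j},\qquad T_j=\frac1{N_j\omega_j^2},\qquad r_{j+1}^2=r_j^2e^{-3L/N_j}.$$
Coordinate $j$ has mass $\omega_j^{-2}$. For small $\omega_1$ we have $N_j\ge\omega_j^{-1/17}$ and $N_j\le N_{j+1}\le N_j^2$. Therefore
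$$\omega_{j+1}\le\omega_j^{18/17},\qquad T_{j+1}\ge N_jT_j,\qquad T_j\ge1/\omega_j.\tag{3.8}$$
Also $\sum_j1/N_j\to0$ as $\omega_1\to0$. We may thus assume that $r_j\ge1/2$ for all $j$ and that the intervals $[T_j/2,3T_j]$ are disjoint.

*Step 2: the points.* Define the fluxes $\phi_0=0$ and
$$\phi_j(t)=r_{j+1}^2e^{-L\omega_{j+1}^2t}\,\frac d{dt}\big[\sigma(t/T_j)^2\big]\ge0.$$
The flux $\phi_j$ is supported in $[T_j,2T_j]$. Define amplitudes $a_j(t)\ge0$ by
$$(a_j^2)'+L\omega_j^2a_j^2=\phi_{j-1}-\phi_j,\qquad a_1(0)=1,\qquad a_j(0)=0\quad(j>1).\tag{3.9}$$
Explicitly,
$$a_{j+1}(t)=r_{j+1}e^{-L\omega_{j+1}^2t/2}\sigma(t/T_j)\qquad(t\le T_{j+1}),$$
$$a_j(t)^2=e^{-L\omega_j^2t}\Big[r_j^2-\int_0^te^{L\omega_j^2u}\phi_j(u)\,du\Big]\qquad(t\ge2T_{j-1}).$$
The integral is at most $e^{2L/N_j}r_{j+1}^2$, so the bracket is at least $r_j^2(1-e^{-L/N_j})>0$. Thus every $a_j$ is well defined and smooth. Set
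$$p_k=\big(a_j(k)e^{i\omega_jk}\big)_{j\ge1}.$$

On $[2T_{j-1},2T_j]$, the function $e^{L\omega_j^2t}(a_j^2+a_{j+1}^2)$ starts at $r_j^2$ and is nondecreasing by (3.9). Hence $a_j^2+a_{j+1}^2\ge r_{j+1}^2\ge1/4$ there. Each $a_j$ decays exponentially after $2T_j$, so property 3 holds. Since $p_k\in\mathbb C^J$ for $k\le T_J$, property 4 follows from (3.8).

*Step 3: the coupling.* Fix $j$ and drop it from $N,\omega,T$. Use the time $s=t/T\in[1/2,3]$, and let dots denote derivatives in $s$. Write $a=a_j$, $b=a_{j+1}$ and $\psi=T\phi_j$ as functions of $s$. Then
$$2\dot a+\frac{La}N=-\frac\psi a,\qquad\beta:=2\dot b+\frac{Lb}{N^3}=2r_{j+1}e^{-Ls/(2N^3)}\sigma'(s),\qquad\psi=b\beta.\tag{3.10}$$
In particular $\beta=O(\sqrt b)$. The functions $a^2,b,\psi$ and their first two derivatives are $O(1)$. Step 2 gives $1/a=O(N^{1/2})$, and (3.10) gives $\dot a\le-La/(2N)$. Consequently
$$\dot a=O(N^{1/2}),\qquad\ddot a=O(N^{3/2}),\qquad1/\dot a=O(N^{3/2}).$$

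Since $a$ is strictly decreasing, we can define $h$ by $h(a(s))=\psi(s)$, with $h=0$ elsewhere. The function $h$ is smooth and supported in $[a(2),a(1)]$. The chain rule gives $h=O(1)$, $h'=O(N^{3/2})$ and $h''=O(N^6)$. For $z,w\in\mathbb C$ put
$$W_j(z,w)=-N\omega\,h(|z|)\,\sigma(N^6|w|)\,\sin(N\arg w-\arg z).$$
This function is smooth, because $N$ is an integer and $W_j$ vanishes near $z=0$ and near $w=0$. On its support, the derivatives of order $d\le2$ of each of the last three factors are $O(N^{7d})$. Therefore $\|W_j\|_{C^2}=O(N^{15}\omega)=O(1/N)$.

Let $W(z_1,z_2,\dots)=\sum_jW_j(z_j,z_{j+1})$. The series converges in $C^2$, and only finitely many terms are nonzero on $\mathbb C^J$. This proves property 1 for small $\omega_1$.

We also note that $\nabla W_j$ vanishes at $p_k$ unless $k\in[T_j,2T_j]$. For smaller $k$, coordinate $j+1$ is zero. For larger $k$, the amplitude $a_j(k)$ lies below the support of $h$.

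*Step 4: the residual.* Let $\alpha(t)\ge0$ be smooth, let $0<\Omega\le1$, and put $z_k=\alpha(k)e^{i\Omega k}$. Taylor's formula gives
$$\Omega^{-2}\Delta^2z_k+L\Delta z_{k+1}+z_k=ie^{i\Omega k}\Big(\frac{2\alpha'}\Omega+L\Omega\alpha\Big)+O\Big(\Omega^2\alpha+|\alpha'|+\Omega^{-2}\max_{[k-1,k+1]}|\alpha''|\Big),\tag{3.11}$$
where $\alpha$ and $\alpha'$ are evaluated at $k$. Moreover,
$$|\Delta z_{k+1}|\ge\alpha(k)\sin\Omega\ge\Omega\alpha(k)/2.\tag{3.12}$$

Call coordinates $j$ and $j+1$ *active* at time $k$ if $k\in[T_j-1,2T_j+1]$. At most one pair is active at any time.

An inactive coordinate $l$ receives no contribution from $\nabla W$, and it satisfies $a_l'=-L\omega_l^2a_l/2$ on $[k-1,k+1]$. The main term of (3.11) then vanishes, and the residual of this coordinate is $O(\omega_l^2a_l(k))$. By (3.12), this is $O(\omega_1)$ times its step length.

For the active pair, use the notation of Step 3 and $d/dt=N\omega^2\,d/ds$. Apply (3.11) with $\Omega=\omega$ and with $\Omega=\omega/N$. Both error terms are $O(N^4\omega^2)=O(\omega/N)$. By (3.10), the two main terms form the vector
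$$\Gamma=\Big(-ie^{i\omega k}\,\frac{N\omega\psi}a,\ \ ie^{i\omega k/N}N^2\omega\beta\Big).$$
If $b>0$, the phase $N\arg w-\arg z$ is zero modulo $2\pi$ at $p_k$. Using $\nabla\arg z=iz/|z|^2$ and $\psi=b\beta$, we obtain
$$\nabla W_j=-\sigma(N^6b)\,\Gamma.$$
This identity also holds if $b=0$. The uncancelled part of the main terms is thus $(1-\sigma(N^6b))\Gamma$. It vanishes unless $b<2N^{-6}$, and in that case $\beta=O(N^{-3})$ and $\Gamma=O(\omega/N)$.

So the residual of the active pair is $O(\omega/N)$. By (3.12) and $1/a=O(N^{1/2})$, this is $O(N^{-1/2})$ times the step length of the pair. Summing squares over the coordinates bounds the full residual by $O(\omega_1+N_1^{-1/2})\|\Delta p_{k+1}\|$. This proves property 2 for small $\omega_1$. ∎

## 4. Main Results

We first prove the upper bound, then the two lower bounds, and finally the comparison with PNM and with a growing penalty.

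Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\mathbf H(0)$, and put $\lambda_{n+1}=0$. Fix a corresponding orthonormal eigenbasis, and let $P_j$ project on the span of the eigenvectors with index greater than $j$. Define
$$u_k=\sqrt{2\mathcal V_k/L},\qquad S_k=\sqrt{2D/L}+\sum_{l=1}^{k-1}u_l.$$
The next lemma limits the energy that can reach the flat directions.

**Lemma 4.1.** *Let Assumption 1 hold, and start ANM from rest. For $0\le j\le n$ and $k\ge1$,*
$$\tfrac2Lf(P_jx_k)+\|P_jv_k\|^2\le10\kappa\lambda_{j+1}S_k^2.$$

*Proof.* Since $\|v_{l+1}\|\le u_{l+1}\le u_l$, we have $\|x_k\|\le S_k$. Hence (2.2) at $0$ gives $\frac2Lf(P_jx_k)\le\lambda_{j+1}S_k^2$.

By Lemma 2.1, $|\langle g_l/L,w\rangle|\le u_l\|w\|_{\mathbf H_l}$ for all $w$. Taking the inner product of (2.1) with $v_{l+1}$ therefore gives $\|v_{l+1}\|_{I+\mathbf H_l}\le2u_l$.

Let $w$ be a unit vector in the range of $P_j$. Lemma 2.1 gives $\|w\|^2_{\mathbf H_l}\le\kappa\lambda_{j+1}$, so
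$$|\langle w,v_{l+1}-v_l\rangle|=|\langle w,\mathbf H_lv_{l+1}+g_l/L\rangle|\le3\sqrt{\kappa\lambda_{j+1}}\,u_l.$$
As $v_1=0$, summation gives $\|P_jv_k\|^2\le9\kappa\lambda_{j+1}S_k^2$. ∎

**Theorem 4.2.** *Let Assumption 1 hold on $\mathbb R^n$. For any fixed $G\succ0$ and $\rho>0$, ANM started from rest satisfies*
$$f(x_N)-f^*\le\mathcal V_N\le85^2\kappa^6\,D\,N^{-1/2^{n-1}}\qquad(N\ge1).$$

*Proof.* We may assume $u_N>0$. For $k\le N$, let $j(k)$ be the largest $j\in\{1,\dots,n\}$ with
$$20\kappa\lambda_jS_k^2\ge u_k^2.\tag{4.1}$$
Such an index exists by Lemma 4.1 applied to $P_0=I$. The function $j(k)$ is nondecreasing, because $u_k/S_k$ is nonincreasing. So $\{1,\dots,N-1\}$ splits into at most $n$ intervals on which $j(k)$ is constant.

Let $\{a,\dots,b-1\}$ be one of these intervals, with value $j$. On it, Lemma 4.1 and the maximality of $j$ give
$$f(P_jx_k)+\tfrac L2\|P_jv_k\|^2\le\mathcal V_k/2.$$
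Also $\mathbf H_k\succeq(\lambda_j/\kappa)(I-P_j)$ by Lemma 2.1. Lemma 2.3 then yields
$$u_{k+1}^2\le(1-\theta/2)u_k^2,\qquad\theta=\frac{\lambda_j}{\kappa(\kappa+\lambda_j)},$$
so that $u_{k+1}\le(1-\theta/4)u_k$. Summing the geometric series and using (4.1) at $k=a$, we find
$$S_b-S_a\le\frac{4u_a}\theta=4\kappa u_a+\frac{4\kappa^2u_a}{\lambda_j}\le4\kappa u_a+\frac{80\kappa^3S_a^2}{u_a}.$$
Since $u_N\le u_a\le S_a$, this implies $S_b\le85\kappa^3S_a^2/u_N$.

Put $Z_k=85\kappa^3S_k/u_N\ge1$. We have shown that $Z_b\le Z_a^2$ on each interval. Because $S_N\ge Nu_N$, it follows that
$$N\le Z_N\le Z_1^{2^n}=\big(85^2\kappa^6D/\mathcal V_N\big)^{2^{n-1}}.$$
Rearranging proves the theorem. ∎

The exponents $1,\frac12,\frac14,\dots$ cannot be improved, even when the Hessian is almost constant.

**Theorem 4.3.** *Let $0<\mu<1<L$, and let $\varepsilon$ satisfy (3.1). There is $c_1=c_1(L,\mu,\varepsilon)>0$ with the following property. For all $n,k\ge1$, $G\succ0$ and $\rho>0$, there are a $C^\infty$ convex function $f$ on $\mathbb R^n$ and a point $x_0\ne x^*$ such that Assumption 1 holds, (3.2) holds for some $A\succ0$, and ANM started from rest satisfies*
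$$\mathcal V_k\ge\sup_{l\ge k}f(x_l)-f^*\ge c_1^n\,D\,k^{-1/2^{n-1}}.$$

*Proof.* With the constants of Lemma 3.1, take the masses
$$m_1=\max\{m_*,(k/\nu)^{1/2^{n-1}}\},\qquad m_{j+1}=m_j^2/\delta^2.$$
Start at $q_0=q_1=(10,0,\dots,0)$, so that $D=50m_1$. Write $q^{(i)}$ for coordinate $i$, and put $\mathcal E_i(l)=(q_l^{(i)})^2+m_i(\Delta q_l^{(i)})^2$. For positive numbers $a_i$ to be chosen, define on $\mathbb R^j$
$$F_j(q)=\tfrac12\|q\|^2-\eta_0\sum_{i=1}^{j-1}a_i^2\,\chi\big(q^{(i)}/a_i\big)\sin\big(q^{(i+1)}/a_i\big).$$
The terms with odd $i$ involve disjoint pairs of coordinates, and so do those with even $i$. Hence $F_j$ is admissible.

We choose $a_j\ge\gamma^{j-1}$ and times $t_j$ inductively so that the trajectory of $F_j$ satisfies
$$\mathcal E_i(t_j)<a_i^2\quad(i<j),\qquad\mathcal E_j(t_j)=100a_j^2,\qquad|q_l^{(j)}|<a_j\quad(1\le l<t_j).\tag{4.2}$$
For $j=1$, take $a_1=t_1=1$.

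Assume (4.2), and pass to $F_{j+1}$. By the last condition in (4.2), the new coupling vanishes near $q_l$ for $1\le l<t_j$. So the trajectory is unchanged up to time $t_j$, and its new coordinate is zero.

From time $t_j$ on, the first $j-1$ couplings vanish near the iterate as long as $\mathcal E_i<a_i^2$ for all $i<j$. Each coordinate $i<j$ then evolves by itself, so $\mathcal E_i$ is nonincreasing by Lemma 2.2. These inequalities therefore persist forever.

Consequently the pair $(q^{(j)},q^{(j+1)})/a_j$ follows the system of Lemma 3.1(b), with $t_j$ as time $1$. That lemma gives (4.2) for $j+1$, with $a_{j+1}=a\,a_j$ and $t_{j+1}=t_j+T-1$.

Now take $F=F_n$. By the same argument, the last coordinate evolves by itself from time $t_n$ on. Lemma 3.1(a) gives an index
$$l\ge\nu m_n\ge\nu m_1^{2^{n-1}}\ge k$$
with $|q_l^{(n)}|\ge a_n$. Thus $f(x_l)\ge\gamma^{2n-2}/4$. Since $D\le50(m_*/\nu)k^{1/2^{n-1}}$, the theorem holds with $c_1=\nu\gamma^2/(200m_*)$. ∎

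The factor $c_1^n$ leaves room for a very slow dimension-free rate, and Theorem 4.3 says nothing about the best iterate. The resonant cascade settles both points.

**Theorem 4.4.** *Let $0<\mu<1<L$, and let $\varepsilon$ satisfy (3.1). There is $c_2=c_2(L,\mu,\varepsilon)>0$ such that the following hold for every fixed $\rho>0$. In both parts $f$ is convex, has a unique minimizer $x^*\ne x_0$, and satisfies Assumption 1 and (3.2) with a bounded operator $A$. ANM starts from rest.*

*(a) For $G=I$, there are a $C^2$ function $f$ on $\ell^2$ and a point $x_0$ such that $f(x_k)-f^*\ge c_2D$ for all $k$.*

*(b) For every $n\ge3$ and $G\succ0$, there are a $C^\infty$ function $f$ on $\mathbb R^n$ and a point $x_0$ such that $f(x_k)-f^*\ge c_2D$ for all $k\le2^{1.02^n}$.*

*Proof.* (a) The sequence of Lemma 3.3 does not start from rest, so we add one real coordinate to launch it. Give this coordinate the mass $m_0=(L-1)^2/4$, and put
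$$\zeta=\frac{L-1}{L+1},\qquad y_k=\zeta^k+k(1-\zeta)\zeta^{k-1}.$$
The recurrence $m_0\Delta^2y_k+L\Delta y_{k+1}+y_k=0$ has $\zeta$ as a double characteristic root, so $y_k$ solves it. Moreover $y_0=y_1=1$, and
$$y_k-y_{k+1}=k(1-\zeta)^2\zeta^{k-1}>0\qquad(k\ge1).$$

Take $W$ and $p_k$ from Lemma 3.3. For $\theta\in(0,1)$, define on $\mathbb R\oplus\ell^2(\mathbb C)\cong\ell^2$
$$q_0=q_1=(1,0),\qquad q_k=(y_k,\theta p_k)\quad(k\ge2),\qquad W_\theta(y,p)=\theta^2W(p/\theta).$$
We check the hypotheses of Lemma 3.2. Those on $W_\theta$ follow from property 1. For $k\ge3$, the residual bound follows from property 2 by scaling. For $k=1,2$, the residual is $\theta$ times a fixed vector, while $\|\Delta q_{k+1}\|\ge y_k-y_{k+1}>0$. So the bound also holds there once $\theta$ is a sufficiently small constant.

The points $q_1,q_2,\dots$ are distinct, because $y_k$ is strictly decreasing for $k\ge1$. They have norm at least $\theta/2$ and tend to zero coordinatewise, so they have no accumulation point.

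Lemma 3.2 now gives an admissible $F$ for which $q_k$ solves (3.3). We have $F(q_k)\ge\theta^2/16$ for all $k$, and $D\le1+m_0$. This proves (a) with $c_2=\theta^2/(16(1+m_0))$.

(b) Restrict $F$ to the first $n$ real coordinates. The restriction is admissible and $C^\infty$. Put $J=\lfloor(n-1)/2\rfloor$. By property 4, $q_k$ lies in this subspace for $k\le4^{(18/17)^{J-1}}$. Projecting (3.3) on the subspace shows that these points are also the ANM iterates of the restricted function. Finally, $J-1\ge n/2-2$ and $2(18/17)^{n/2-2}\ge1.02^n$. ∎

**Corollary 4.5.** *Fix $0<\mu<1<L$ and an accuracy $0<t<c_2$. Over all instances satisfying Assumption 1 on $\mathbb R^n$, let $K_n$ be the worst-case first index at which ANM, with a fixed penalty and started from rest, has $f(x_k)-f^*\le tD$. For $n\ge3$,*
$$2^{1.02^n}\le K_n\le\Big\lceil\big(85^2\kappa^6/t\big)^{2^{n-1}}\Big\rceil.$$
*In particular, $\log\log K_n=\Theta(n)$.*

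*Proof.* Combine Theorems 4.2 and 4.4(b). ∎

The slowdown disappears if the momentum is removed or if the penalty grows geometrically, as in [13, Algorithm 3.2].

**Theorem 4.6.** *Let Assumption 1 hold on $\mathbb R^n$, and let $k\ge1$.*

*(a) PNM with a fixed penalty satisfies $f(x_k)-f^*\le(1+\kappa)D/k$.*

*(b) Let $c>1$ and $s=\min\{1/\kappa,\ 1/2,\ (c^{1/4}-1)^2/2\}$. ANM started from rest, with penalty $\rho_k=c^{k-1}\rho$ at step $k$, satisfies $f(x_k)-f^*\le(1-s/2)^{k-1}D$.*

*Proof.* (a) Put $v=x_{k+1}-x_k$, so that $Lv=-g_k-L\mathbf H_kv$. Lemma 2.2 with zero momentum gives $f_k-f_{k+1}\ge\frac L2\|v\|^2_{I+\mathbf H_k}$. By (2.2),
$$\langle g_k,x_k\rangle\ge f_k+\tfrac\mu2\|x_k\|^2_{\mathbf H_k}.\tag{4.3}$$
Young's inequality now gives
$$\begin{aligned}\tfrac L2\big(\|x_{k+1}\|^2-\|x_k\|^2\big)&=-\langle g_k,x_k\rangle-L\langle\mathbf H_kv,x_k\rangle+\tfrac L2\|v\|^2\\&\le-f_k+\tfrac{\kappa L}2\|v\|^2_{\mathbf H_k}+\tfrac L2\|v\|^2\\&\le-f_k+\kappa(f_k-f_{k+1}).\end{aligned}$$
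Sum these inequalities and use that $f_k$ is nonincreasing.

(b) Put $U_k=f_k+\frac L{2\rho_{k-1}}\|v_k\|^2$, $Y_k=\frac L{2\rho_k}\|x_k\|^2$ and $B=I/\rho_k+\mathbf H_k$. Lemma 2.2, applied with the penalty $\rho_k$, gives
$$U_{k+1}\le f_k-\tfrac1{2L}\|g_k\|^2_{B^{-1}}+\tfrac L{2\rho_k}\|v_k\|^2.$$
By (4.3) and $s\le1/\kappa$,
$$-\tfrac1{2L}\|g_k\|^2_{B^{-1}}\le-s\langle g_k,x_k\rangle+\tfrac{Ls^2}2\|x_k\|_B^2\le-sf_k+s^2Y_k.$$
Also $c\ge(1+\sqrt{2s})^4\ge1+2s\ge1/(1-s)$. Hence
$$U_{k+1}\le(1-s)U_k+s^2Y_k,\qquad\sqrt{cY_{k+1}}\le\sqrt{Y_k}+\sqrt{U_{k+1}},$$
where the second bound is the triangle inequality.

Let $\Psi_k=\max\{U_k,2sY_k\}$. The first bound gives $U_{k+1}\le(1-s/2)\Psi_k$. The second then gives
$$2sY_{k+1}\le c^{-1}(1+\sqrt{2s})^2\Psi_k\le c^{-1/2}\Psi_k\le(1-s/2)\Psi_k.$$
Since $\Psi_1\le D$, the claim follows. ∎

*Remark 4.7.* On a convex quadratic, ANM splits into one-dimensional problems whose values of $D$ sum to at most $2D$. Theorem 4.2 with $n=1$ then gives the rate $O(\kappa^6D/k)$ in every dimension. By Theorem 4.4, an arbitrarily small relative variation of the Hessian destroys every dimension-free rate in terms of $D$.

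## 5. Conclusion

We determined how far the constant $\xi$ can be removed from the analysis of the Augmented Newton method with a fixed penalty, started from rest. Under global relative smoothness and relative convexity with $\mu<1<L$, the best replacement for the linear rate in dimension $n$ has order $k^{-1/2^{n-1}}$. A small fixed accuracy requires doubly exponentially many iterations in the worst case, and in Hilbert space it may never be reached.

Two questions remain. The bases $1.02$ and $2$ in Corollary 4.5 do not match. Also, Lemma 3.2 gives no control of third derivatives, so we do not know whether Theorem 4.4 holds with a uniformly Lipschitz Hessian.
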